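# Two Budget Lines and the Pure Equilibria of a Curved Course

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garivaltis (2021) classified the pure Nash equilibria of a game in which $n\ge2$ students have Cobb-Douglas preferences over grades and leisure, and free points lift a low class average to a target $m$. We give a short proof of the classification, including its formulas, existence conditions and order structure, for all abilities and targets in $(0,1)$. Each student picks the better of two budget lines, which locates the jump in the best reply in closed form. The equilibrium problem then becomes one piecewise linear equation in one unknown. No lattice theory is needed. The proof also shows that there are exactly one or two pure equilibria, of which at most one is curved. One of the original existence criteria, for equilibria with no-shows, lacks an inequality; we supply it and give a counterexample to the criterion as printed. Finally, we recover the grade inflation theorem: along curved interior equilibria of growing classes whose mean ability converges, the limiting inflation factor is $m$ divided by the limiting mean ability.

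**Keywords:** grade inflation; aggregative games; non-convex budget sets; pure Nash equilibria.

**JEL Classification Codes:** A22; C62; C72; I21.

> "Simplify, simplify."
> — Henry David Thoreau

## 1. A Model of the Curved Classroom.

We work in the model of Garivaltis (2021). A class has $n\ge2$ students, numbered so that their abilities satisfy $0<\alpha_1\le\dots\le\alpha_n<1$, and the target mean is $m\in(0,1)$. An effort $x_i\in[0,1]$ gives student $i$ the leisure, grade and payoff

$$L_i=1-x_i,\qquad G_i=x_i+\max\{m-\bar x,0\},\qquad U_i=G_i^{\alpha_i}L_i^{1-\alpha_i}.$$

A bar denotes a class average, and $\bar x_{-i}$ is the average effort of the other $n-1$ students. A profile is *curved* if $\bar x<m$, and a student with $x_i=0$ is a *no-show*. "Equilibrium" always means pure Nash equilibrium.

Garivaltis's main result (his Theorems 2–7 and Corollary 5) is that equilibria come in $n+2$ ordered types, each with an explicit formula and parameter set. One type is the uncurved *try-hard* profile $\alpha=(\alpha_1,\dots,\alpha_n)$. The others are the *$k$-don't care* equilibria, $0\le k\le n$, which are curved and have the $k$ weakest students as their no-shows. The case $k=0$ is called *curved interior*.

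His proof is the only one we know of. It divides the opponents' profiles into three regions, lists critical points, and excludes one of them by a transcendental inequality. It then locates the jump in the best reply as an implicit root and examines four subintervals. The types are treated separately, and existence comes from the theory of supermodular games.

We replace these steps with two standard devices. The first is to optimize over a non-convex budget set by comparing the indirect utilities of its linear pieces, each with its own "virtual income" (cf. Hausman 1985). The second is to express each action through an aggregate that includes it. This is the replacement function of Cornes and Hartley (2007), which goes back to Selten (1970) and Novshek (1985). Garivaltis makes that substitution in the interior first-order conditions; we apply it to the whole best reply, including its corner and its jump.

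Put $q:=1-1/n$, and define the virtual income and the aggregate by

$$w_i:=1+\frac mq-\bar x_{-i}>0,\qquad \lambda:=1+m-\bar x=m+\frac1n\sum_jL_j. \tag{1}$$

Then $\lambda=qw_i+L_i/n$, and therefore

$$\boxed{G_i=\max\{1,\lambda\}-L_i=\max\{\,1-L_i,\ q(w_i-L_i)\,\}.} \tag{2}$$

Since $w_i$ does not depend on $x_i$, the right side of (2) presents student $i$ with two fixed budget lines.

## 2. Equilibrium Play on Two Budget Lines.

We attach four constants to each student:

$$r_i:=q^{-\alpha_i}>1,\qquad b_i:=\frac{n(1-\alpha_i)}{n-\alpha_i}\in(0,1),$$

$$\sigma_i:=qr_i+\frac{1-\alpha_i}{n},\qquad \rho_i:=qr_i+\frac{(1-\alpha_i)r_i}{n}=\Big(1-\frac{\alpha_i}n\Big)r_i.$$

Bernoulli's inequality says that $(1+u)^s<1+su$ for $0<s<1$ and nonzero $u>-1$. It gives $qr_i=q^{1-\alpha_i}<1-(1-\alpha_i)/n$ and $1/r_i=q^{\alpha_i}<1-\alpha_i/n$, which are the two estimates that Garivaltis uses to bracket the jump. It also gives $r_i\le2^{\alpha_i}<1+\alpha_i$. Hence

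$$\sigma_i<1<\rho_i,\qquad b_i\rho_i=(1-\alpha_i)r_i<1. \tag{3}$$

**Lemma 1 (The Better Budget Line).** *Student $i$ is playing a best reply if and only if*

$$\big[\,L_i=1-\alpha_i\ \text{ and }\ w_i\le r_i\,\big]\quad\text{or}\quad\big[\,L_i=\min\{1,(1-\alpha_i)w_i\}\ \text{ and }\ w_i\ge r_i\,\big].$$

*Proof.* Drop the subscript and put $\kappa:=\alpha^\alpha(1-\alpha)^{1-\alpha}$. On $0<L<w$, the derivative of $(w-L)^\alpha L^{1-\alpha}$ has the sign of $(1-\alpha)w-L$, and the peak value is $\kappa w$. By (2), the payoff is the larger of

$$A(L):=(1-L)^\alpha L^{1-\alpha}\quad\text{and}\quad B_w(L):=q^\alpha\max\{w-L,0\}^\alpha L^{1-\alpha}.$$

On $[0,1]$, the function $A$ has the unique maximizer $1-\alpha$, with value $\kappa$. The function $B_w$ has the unique maximizer $\min\{1,(1-\alpha)w\}$. Its maximum $V(w)$ is strictly increasing in $w$, because $B_w(L)$ is so wherever it is positive.

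By (3), the cap $L\le1$ is slack when $w=r$, so $V(r)=q^\alpha\kappa r=\kappa$. Thus $A$ has the higher maximum when $w<r$, $B_w$ has the higher maximum when $w>r$, and they tie when $w=r$. ∎

We now restate these alternatives in terms of $\lambda$, which is the same for all students.

**Lemma 2 (Best Replies and the Aggregate).** *At any profile, student $i$ is playing a best reply if and only if one of the following holds:*

- **(U)** $L_i=1-\alpha_i$ *and* $\lambda\le\sigma_i$;
- **(C)** $L_i=\min\{1,b_i\lambda\}$ *and* $\lambda\ge\rho_i$.

*Proof.* Drop the subscript and recall that $\lambda=qw+L/n$. If $L=1-\alpha$, then $\lambda-\sigma=q(w-r)$. So (U) is the first alternative of Lemma 1.

For the second alternative, substitution gives

$$b\lambda-L=\frac{n-1}{n-\alpha}\big((1-\alpha)w-L\big).$$

For a given $L\le1$, whether $L=\min\{1,y\}$ depends only on the sign of $y-L$. Hence $L=\min\{1,b\lambda\}$ if and only if $L=\min\{1,(1-\alpha)w\}$. In that case $\lambda=qw+\min\{1,(1-\alpha)w\}/n$. This expression is strictly increasing in $w$ and equals $\rho$ at $w=r$, so $\lambda-\rho$ has the sign of $w-r$. ∎

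If everyone obeys (C), then (1) says that $\lambda=F(\lambda)$, where

$$\boxed{F(t):=m+\frac1n\sum_{i=1}^n\min\{1,b_it\}.}$$

Since every $b_i<1$, the continuous function $F(t)-t$ is strictly decreasing. It is positive at $0$ and non-positive at $1+m$, so it has exactly one zero $\lambda^*$. Put

$$x_i^*:=\max\{0,1-b_i\lambda^*\},\qquad \sigma:=\min_i\sigma_i,\qquad\rho:=\max_i\rho_i.$$

**Theorem 1 (All the Pure Equilibria).** *Let $n\ge2$, and let $m$ and all the $\alpha_i$ lie in $(0,1)$.*

*(a) An uncurved equilibrium exists if and only if $1+m-\bar\alpha\le\sigma$. It is then unique and equals $\alpha$.*

*(b) A curved equilibrium exists if and only if $\lambda^*\ge\rho$. It is then unique and equals $x^*$.*

*(c) At least one of the two exists.*

*(d) If both exist, then $x_i^*<\alpha_i$ and $U_i(x^*)\ge U_i(\alpha)$ for every $i$. The payoff inequality is strict unless $\lambda^*=\rho_i$.*

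*Proof.* By (3), condition (U) forces $\lambda<1$ and condition (C) forces $\lambda>1$. So a profile is an equilibrium exactly when all students obey (U), in which case it is uncurved, or all obey (C), in which case it is curved.

All obey (U) exactly when $x=\alpha$ and $1+m-\bar\alpha\le\sigma$. This proves (a). If all obey (C), then $\lambda=F(\lambda)$, so $\lambda=\lambda^*\ge\rho$ and $x=x^*$. Conversely, the aggregate of $x^*$ is $F(\lambda^*)=\lambda^*$, so all obey (C) at $x^*$ when $\lambda^*\ge\rho$. This proves (b).

For (c), suppose that $1+m-\bar\alpha>\sigma$. By (3),

$$\min\{1,b_i\rho\}\ \ge\ (1-\alpha_i)r_i\ =\ 1-\alpha_i+n(\rho_i-\sigma_i). \tag{4}$$

All the numbers $1-\sigma_i$ and $\rho_i-1$ are positive, so averaging (4) yields

$$F(\rho)\ \ge\ 1+m-\bar\alpha+\sum_i(1-\sigma_i)+\sum_i(\rho_i-1)\ >\ \sigma+(1-\sigma)+(\rho-1)\ =\ \rho.$$

Therefore $\lambda^*>\rho$, and (b) applies.

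For (d), the inequality $\lambda^*\ge\rho$ and (4) give $1-x_i^*>1-\alpha_i$. In the notation of Lemma 1, student $i$ earns $\kappa=V(r_i)$ at $\alpha$ and $V(w_i)$ at $x^*$. By the proof of Lemma 2, $w_i-r_i$ at $x^*$ has the sign of $\lambda^*-\rho_i\ge0$. Since $V$ is strictly increasing, (d) follows. ∎

The $n+1$ curved types are the $n+1$ linear pieces of $F$. The no-shows are selected by a cutoff, much as the non-contributors are in Bergstrom, Blume and Varian (1986).

**Corollary 1 (The $k$-Don't Care Equilibria).** *For $0\le k\le n$, put*

$$\boxed{\lambda_k:=\frac{nm+k}{n-\sum_{i>k}b_i}.}$$

*A curved equilibrium with exactly $k$ no-shows exists if and only if*

$$\boxed{b_k\lambda_k\ge1>b_{k+1}\lambda_k\quad\text{and}\quad\lambda_k\ge\rho,} \tag{5}$$

*where an inequality involving $b_0$ or $b_{n+1}$ is omitted. The no-shows are then students $1,\dots,k$, the mean effort is $1+m-\lambda_k$, and*

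$$L_i=\min\{1,b_i\lambda_k\},\qquad G_i=\max\{\lambda_k-1,\ (1-b_i)\lambda_k\}. \tag{6}$$

*If two curved equilibria have the same abilities (the targets may differ) and one has more no-shows, then it gives every student a strictly higher grade and at least as much leisure.*

*Proof.* We have $b_1\ge\dots\ge b_n$, so the students with $b_it\ge1$ form an initial segment. On the range $b_kt\ge1>b_{k+1}t$, the equation $t=F(t)$ reads $nt=nm+k+t\sum_{i>k}b_i$, that is, $t=\lambda_k$. Hence $\lambda^*$ lies in this range if and only if $\lambda_k$ does, and then they are equal. Theorem 1(b) and (2) now give (5) and (6).

For fixed abilities, more no-shows require a strictly larger $\lambda^*$. By (6), grades increase strictly with $\lambda^*$, and leisure increases weakly. ∎

This completes the classification. Theorem 1(d) and the last part of Corollary 1 contain the order structure in Garivaltis's Theorem 7. For a fixed target, two distinct curved equilibria never coexist, which is why we let the target vary in the last comparison.

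**Remark 1 (The Original Formulas).** The other statements in Garivaltis's classification follow by substitution.

*The best reply (his Theorem 3).* He defines the jump $J_i$ as the zero of

$$\phi_i(z)=\big(m+q(1-z)\big)^{\alpha_i}\big(1+m/q-z\big)^{1-\alpha_i}-1.$$

The first base is $q$ times the second, so $\phi_i(z)=(1+m/q-z)/r_i-1$ is affine. Thus

$$\boxed{J_i=1+\frac{nm}{n-1}-\Big(\frac n{n-1}\Big)^{\alpha_i}.}$$

Lemma 1 says that the best replies are $\alpha_i$ for $\bar x_{-i}\ge J_i$, and $\max\{0,\ \alpha_i-(1-\alpha_i)(m/q-\bar x_{-i})\}$ for $\bar x_{-i}\le J_i$. By Lemma 2 and (3), the first reply produces no curve, while the second produces one and is positive at the jump. The inequalities $\sigma_i<1<\rho_i$ rearrange to his bracket

$$\frac{nm-\alpha_i}{n-1}<J_i<\frac{nm}{n-1}-\frac{\alpha_i}{n-\alpha_i}.$$

*The efforts (his Theorems 2 and 6).* Put $S_k:=\sum_{i>k}1/(n-\alpha_i)$ and $D_k:=(n-1)(S_k-1)+k$. From $b_i=n-n(n-1)/(n-\alpha_i)$ we get $\lambda_k=(m+k/n)/D_k$. Hence the mean effort and the efforts of the students $i>k$ are

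$$\bar x^*=\frac{(n-1)(m+1)S_k-(n-k)(m+q)}{D_k},\qquad x_i^*=\frac{(n-1)\alpha_i-n(1-\alpha_i)(m-\bar x^*)}{n-\alpha_i}.$$

His ability index $\hat\alpha_n:=n-n/S_0$ satisfies $1/\hat\alpha_n-1=q(1/D_0-1)$. So for $k=0$,

$$\bar x^*=1+m-\lambda_0=1-\frac mq\Big(\frac1{\hat\alpha_n}-1\Big). \tag{7}$$

*The parameter sets (his Theorems 4 and 5, and Corollary 5).* We have

$$\frac{(n-1)J_i+\alpha_i}{n}=1+m-\sigma_i,\qquad (n-\alpha_i)\Big(\frac mq-J_i\Big)-\alpha_i=n(\rho_i-1),$$

$$b_i\lambda\ge1\iff\frac{\alpha_i}{1-\alpha_i}\le\frac{\lambda-1}{q}.$$

The first identity turns Theorem 1(a) into his Theorem 4. Its threshold $1+m-\sigma$ tends to $m$ as $n\to\infty$, because $q<\sigma<1$. The other two relations turn the case $k=0$ of (5) into his Theorem 5.

For $k=n$, the condition $\lambda_n\ge\rho$ is redundant, since $b_i\lambda_n\ge1>b_i\rho_i$ for all $i$. As $\lambda_n=1+m$, we obtain his criterion $\alpha_n\le m/(m+q)$. For $0<k<n$, his Corollary 5 states only the first half of (5). That half is necessary, but the next example shows that it need not be sufficient.

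**Example 1 (The Missing Inequality).** Take $n=2$, $\alpha=(1/20,\,1/2)$ and $m=1/5$. Then $b_1=38/39$, $b_2=2/3$ and $\lambda_1=21/20$, so $b_1\lambda_1\ge1>b_2\lambda_1$. In the original notation, this criterion reads $1/20\le1/11<1/2$.

The candidate profile is $(0,\,0.3)$, at which student 2 earns $\sqrt{0.35\cdot0.7}=\sqrt{0.245}$. Switching to the effort $1/2$ earns $\sqrt{0.25}$, so the candidate is not an equilibrium. Indeed $\lambda^*=21/20<3\sqrt2/4=\rho_2$, and the only equilibrium is $\alpha$.

The large-class limit can be read from (6) and (7). The formulas for $k=0$ are symmetric in the students, so the abilities no longer need to be sorted.

**Corollary 2 (Grade Inflation).** *Fix $m$ and a sequence of abilities in $(0,1)$. Suppose that the class of the first $n$ students has a curved interior equilibrium for all large $n$. Suppose also that $\hat\alpha_n\to a$, or equivalently that $\bar\alpha\to a$. Then $a>0$ and, uniformly in $i\le n$,*

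$$\boxed{\frac{G_i}{\alpha_i}\to\frac ma,\qquad\frac{L_i}{1-\alpha_i}\to\frac ma.}$$

*Moreover, $x_i^*\to\alpha_i-(1-\alpha_i)(m/a-1)$ and $\bar x^*\to1-m(1/a-1)$.*

*Proof.* The index $\hat\alpha_n$ is the average of the $\alpha_i$ with weights proportional to $1/(n-\alpha_i)\in[1/n,\,1/(n-1)]$. So $q\bar\alpha\le\hat\alpha_n\le\bar\alpha/q$, which proves the equivalence. Since $\bar x^*\ge0$, equation (7) forces $a>0$. It then gives $\lambda_0\to m/a$ and the limit of $\bar x^*$. By (6),

$$\frac{G_i}{\alpha_i}=\frac{n-1}{n-\alpha_i}\,\lambda_0,\qquad \frac{L_i}{1-\alpha_i}=\frac n{n-\alpha_i}\,\lambda_0.$$

Both coefficients lie in $[q,1/q]$, so they tend to $1$ uniformly. Finally, $x_i^*=1-L_i$. ∎

**Remark 2 (Supermodularity).** We did not use increasing differences, but they also follow from (2). For $0<x_i<1$, the right derivative of $\log G_i$ in $x_i$ is $1/x_i$ when $w_i-1\le x_i/(n-1)$, and $1/(x_i+w_i-1)$ otherwise. This is non-increasing in $w_i$, hence non-decreasing in the others' efforts. Integrating in $x_i$ gives increasing differences of $\log U_i$ on this range.

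## 3. Concluding Remarks.

The proof used the Cobb-Douglas demand formula, Bernoulli's inequality, and the fact that a strictly decreasing continuous function crosses zero at most once. The kink in the payoff required no case analysis, because the maximum of two functions can be maximized one function at a time. The gap $\sigma_i<1<\rho_i$ then put the whole class on the same side of the kink, and summing these gaps gave existence.

Although the classification lists $n+2$ types, a given class has at most two pure equilibria. The parameters determine how many students are absent under a curve. The only coordination problem left to the students is whether there will be a curve at all.
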